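# Rank Thresholds for Mean-Field Unit-Capacity Pickup-and-Delivery Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control removes the fleet size from pickup-and-delivery routing, but each action becomes a $K\times K$ transition matrix between location clusters. Cui et al. (2025) identify this as the obstacle to finer clusterings and propose low-rank factorizations as a remedy. We determine how much rank is needed in the single-depot problem with a large horizon $C$ and $R$ objects per vehicle, where $1\le R\le C/3$ and a small fixed additive error per object is allowed.

In general metric spaces, rank of order $K/\sqrt C$ suffices for near-optimal routing. In the worst case it is necessary for every approximation factor below $3/2$ and, up to a factor $\log C$, for every factor below $2$. At factor $2$ the threshold drops to $K/C$, which is also the threshold for near-optimality in the plane. Merely completing all deliveries has threshold $KR/C^2$. Finally, we consider the random demands used for pretraining, with $R$ and $C$ fixed. For a broad class of demand-independent parametrizations, actions with $o(K^2)$ parameters asymptotically deliver no more than uniformly random driving.

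## 1 Introduction

Large pickup-and-delivery problems arise in freight, food delivery and ride-hailing. When vehicles and requests are numerous, one can group the locations into $K$ clusters and control the distribution of vehicles over these clusters. Cui et al. (2025) develop this mean-field vehicle routing problem (MFVRP), prove that it approximates large finite instances, and solve it by reinforcement learning (RL).

Their discretization error shrinks as the clusters become smaller, but the action dimension grows as $K^2$. Their experiments succeed for $K=3$ and $K=5$, and fail both for larger $K$ and with rank-one actions. They leave structured actions, in particular low-rank factorizations, as a direction for future work. We ask how far this direction can go when the optimization is perfect.

### 1.1 Contribution

A low-rank action cannot serve many unrelated requests at once, but a policy may serve different requests in different epochs. This suggests that rank $K/C$ should suffice. We show that in general metrics this rank guarantees a factor of two and no better factor. The obstruction is that low-rank actions also lose track of where a vehicle is between two deliveries.

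We obtain four results: (i) lower bounds on ordinary matrix rank, which identify the jump at factor two; (ii) constructions with nonnegative factors that match them, apart from one logarithm; (iii) the corresponding thresholds in the plane, and when waiting is exempt from the rank constraint; (iv) the exact asymptotic fraction of undelivered objects for polynomial parametrizations of subquadratic size on flat Dirichlet demand.

### 1.2 Related Work

**Mean-field routing.** The model is due to Cui et al. (2025), whose evidence on low-rank actions is experimental. We know of no earlier rank bounds for it. Our constructions are compared with the loaded distance plus a Wasserstein distance for empty travel, a benchmark used by Treleaven et al. (2013).

**Low-rank optimal transport.** Couplings of small nonnegative rank were developed by Forrow et al. (2019) and Scetbon et al. (2021). Recent work gives approximation algorithms (Schmidt et al., 2026) and multimarginal versions (Clément-Cottuz et al., 2026). The closest bounds are those of Scetbon & Cuturi (2022). On $K$ points of diameter $D$, they bound the loss at rank $r$ by $D\ln(K/(r-1))$, and in fixed dimension they give bounds independent of $K$. These results concern a single coupling with prescribed marginals. In MFVRP the source–destination pairs are prescribed too, and consecutive couplings must fit together. We use their partition idea for the empty moves in the plane.

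**Techniques.** Our lower bounds use the sum of the column maxima of a stochastic matrix, which Lee et al. (2017, Theorem 24) use to bound positive semidefinite rank. Our main construction recombines sampled routes. It is related to embedded hidden Markov models (Neal et al., 2003) and minibatch transport (Fatras et al., 2020), and uses the rounding step of Altschuler et al. (2017). Section 4 counts sign patterns, following Warren (1968) and Alon et al. (1985).

## 2 Mathematical Framework

This section defines the model and states the thresholds. All proofs are in Appendix B.

*Notation: We write $[k]=\{1,\dots,k\}$. For matrices, $\langle A,B\rangle$, $\|A\|_1$ and the positive part $A^+$ are entrywise. The nonnegative rank of $A$ is the least number of nonnegative rank-one matrices with sum $A$.*

### 2.1 Mean-Field VRP

An instance consists of a metric space $(\mathcal X,d)$ with at most $K$ states and diameter $D$, a depot $o\in\mathcal X$, and a demand distribution $\nu$ on $\mathcal X^2$. There are $R$ objects per vehicle and $C$ epochs. Throughout, we assume
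$$1\le R\le C/3 .$$

A policy is a sequence of stochastic matrices $T_0,\dots,T_{C-1}$. Starting from $\mu_0=\delta_o$ and $\nu_0=\nu$, it generates
$$F_t(x,y)=\mu_t(x)T_t(x,y),\qquad \mu_{t+1}=\mu_tT_t,\qquad \nu_{t+1}=(\nu_t-F_t/R)^+ .$$
These are Eqs. (2)–(3) of Cui et al. (2025). A feedback policy produces such a sequence in every episode, so our lower bounds apply to it as well. Conversely, any distribution over routes from $o$ is realized by a policy with the same flows $F_t$.

The distance travelled and the number of objects delivered, both per vehicle, are
$$J=\sum_{t<C}\langle F_t,d\rangle+\sum_x\mu_C(x)d(x,o),\qquad Q=R(1-\|\nu_C\|_1).$$
A policy is *complete* if $Q=R$. Let $J^*$ be the least cost of a complete policy. A fraction $R/\lfloor C/2\rfloor\le1$ of the fleet can serve everything by alternating empty moves and deliveries. Hence complete policies exist and $J^*\le3RD$.

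### 2.2 Low-Rank Policies

A policy has *rank $r$* if every $T_t$ has rank at most $r$. Since leaving vehicles in place already takes high rank, we also consider a more generous class. A policy has *rank $r$ with waiting* if every $T_t$ is a nonnegative diagonal matrix plus a nonnegative matrix $\Lambda_t$ of rank at most $r$.

A policy is *$(\rho,\varepsilon)$-optimal* if it is complete and
$$J\le\rho J^*+\varepsilon RD .$$
The *threshold* for a guarantee is the least $r\ge1$ such that every instance with parameters $K,R,C$ has a rank-$r$ policy meeting that guarantee.

### 2.3 Theoretical Guarantees

**Theorem 2.1** (Rank Thresholds). *Fix $\rho\ge1$, and fix $\varepsilon>0$ sufficiently small in terms of $\rho$. There is $C_0$ such that, for all $C\ge C_0$, $1\le R\le C/3$ and $K\ge2$, the thresholds are as in Table 1. An entry $f$ stands for $\Theta(1+f)$, with constants depending only on $\rho$ and $\varepsilon$.*

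Table 1: Worst-case rank needed for $(\rho,\varepsilon)$-optimality or completeness.

| Space | Guarantee | Rank | Rank with waiting |
|---|---|---|---|
| General | $1\le\rho<3/2$ | $K/\sqrt C$ | $K\sqrt R/C$ |
| General | $3/2\le\rho<2$ | between $\frac{K}{\sqrt C\ln C}$ and $\frac K{\sqrt C}$ | between $\frac{K\sqrt R}{C\ln(2R)}$ and $\frac{K\sqrt R}C$ |
| General | $\rho\ge2$ | $K/C$ | $K/C$ |
| Euclidean plane | $\rho\ge1$ | $K/C$ | $K/C$ |
| Either | Completeness only | $KR/C^2$ | $KR/C^2$ |

At the ratio $C=3R$ used by Cui et al. (2025), waiting does not change the order of these bounds. The lower bounds come from the next two theorems, which also cover incomplete policies.

**Theorem 2.2** (Forced Empty Travel). *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for $C\ge6/\delta$. Put $B=C$, or $B=R$ if waiting is allowed.*

*(a) If $1\le r\le cK\sqrt B/C$, there is an instance with $D\le2$ and $J^*\le(1+2\delta)R$ on which every rank-$r$ policy satisfies*
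$$J\ge\tfrac32Q-3\delta R .$$

*(b) If $1\le r\le cK\sqrt B/(C\ln(2B))$, there is such an instance on which every rank-$r$ policy satisfies*
$$J\ge2Q-113\delta R .$$

The demand matrix in part (a) is within $O(1/K)$ in $\ell_1$ of a rank-one matrix. Thus nearly rank-one demand can still require actions of high rank.

**Theorem 2.3** (Far-Field Bound). *Let $K\ge3$ and $k=\lfloor(K-1)/2\rfloor$. There is an instance on the line, with the depot and $k$ sources in $[0,1]$ and $k$ destinations in $[2,3]$, with the following property. If the source-to-destination block of every $T_t$ has rank at most $r$, then*
$$\min(J,C)\ge\frac{kQ^2}{rRC}.$$

Only one block is constrained here. The bound therefore also applies to multipole-type actions that keep nearby interactions exact and compress this distant block.

### 2.4 Generality and Limitations

**Generality.** The lower bounds allow factors of either sign and unlimited computation. The upper bounds use only nonnegative factors. Table 1 therefore holds for both ordinary and nonnegative rank.

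**Limitations.** The results concern the mean-field limit with a single depot. The constants are not optimized and give no numerical prediction at $K=3$ or $K=5$. We do not close the logarithmic gap for $3/2\le\rho<2$.

## 3 Low-Rank Mean-Field Vehicle Routing

Our policies send groups of vehicles from the depot one after another. The main task is to keep each group on few states while the groups together cover the demand.

### 3.1 Waves and Recombination

A *wave* is a sequence of nonnegative flow matrices in which the column marginal of each matrix is the row marginal of the next. The first matrix is supported on row $o$ and the last on column $o$. Their common total is the *mass* of the wave, and the sum of their inner products with $d$ is its *cost*.

**Lemma 3.1** (Scheduling). *Consider $n$ waves of length $\ell$ and total mass $m$, whose matrices have nonnegative rank at most $r$. If $\ell(n+m)\le C$, there is a policy of nonnegative rank at most $r+1$ that executes all their flows at the same total cost.*

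A wave made of $r$ sampled routes uses only $r$ source–destination pairs per delivery step. For dense demand, $W$ such waves need $rW\gtrsim K^2$ to approximate $\nu$ in that step. Recombining the sampled sources and destinations improves this to $r^2W\gtrsim K^2$. It preserves both marginals exactly, so the steps of a wave still fit together.

**Lemma 3.2** (Recombination). *Let $\delta\in(0,1)$ and let $r\ge1/\delta$ be an integer. There is a rule that turns $r$ independent samples from $\nu$ into a coupling $P$ of their empirical source and destination distributions, such that the average $\bar P$ of $W$ independent copies satisfies*
$$\mathbb E\|(\nu-\bar P)^+\|_1\le5\delta+\frac{1+3K/(\delta^2r)}{\sqrt W}.$$

### 3.2 Algorithm and Guarantees

Let $\gamma$ be a minimum-cost coupling from the destination marginal of $\nu$ to its source marginal, and put $\omega=\langle\gamma,d\rangle$. For $\varepsilon\in(0,1]$, set
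$$L=\lceil10/\varepsilon\rceil,\qquad W=\Big\lfloor\frac{C}{8(2L+1)}\Big\rfloor. \tag{1}$$

---

**Algorithm 1** Recombined waves

1. Set $\delta=\varepsilon/200$ and $r=\lceil\max(1/\delta,\ K/(\delta^3\sqrt W))\rceil$.
2. For each of $W$ waves, sample $r$ independent routes with $L$ deliveries. Each route starts from the source marginal and alternates the transition kernels of $\nu$ and $\gamma$.
3. In each wave, replace every delivery step by the coupling of Lemma 3.2. Keep the sampled empty moves.
4. Add the trips from and to the depot, and scale each wave to mass $R/(LW)$.
5. Serve the remaining demand by round trips from $r$ sources at a time.
6. Schedule all waves by Lemma 3.1.

---

Algorithm 1 gives part (a) of the next theorem. The other parts use variants or simpler waves.

**Theorem 3.3** (Upper Bounds). *Fix $\varepsilon\in(0,1]$ and let $C\ge C_0(\varepsilon)$. Every instance has the following policies, where ranks are nonnegative ranks and constants depend only on $\varepsilon$:*

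*(a) a $(1,\varepsilon)$-optimal policy of rank $O(1+K/\sqrt C)$;*

*(b) a $(1,\varepsilon)$-optimal policy of rank $O(1+K\sqrt R/C)$ with waiting;*

*(c) a $(2,\varepsilon)$-optimal policy of rank $O(1+K/C)$;*

*(d) if $\mathcal X$ lies in the Euclidean plane, a $(1,\varepsilon)$-optimal policy of rank $O(1+K/C)$;*

*(e) a complete policy of rank $O(1+KR/C^2)$.*

## 4 The Pretraining Distribution

We now turn to the random demands on which Cui et al. (2025) pretrain. There are $K$ clusters and a separate depot, and $\nu$ is flat Dirichlet on $[K]^2$.

A *decoder* with $p$ parameters and degree $\Delta\ge1$ maps $\theta\in\mathbb R^p$ to the action
$$T^\theta(x,y)=\frac{\varphi(q_{xy}(\theta))}{\sum_z\varphi(q_{xz}(\theta))},$$
wherever the denominators are positive. Here the $q_{xy}$ are polynomials of degree at most $\Delta$, and $\varphi\ge0$ is nondecreasing. Examples include low-rank matrices with or without a diagonal, softmax of low-rank logits, kernel expansions in fixed features, and block low-rank matrices on a fixed partition. The decoder is chosen independently of $\nu$. Its parameters in each epoch may depend on $\nu$ arbitrarily.

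**Theorem 4.1** (Subquadratic Decoders). *Fix $R$, $C$ and $\Delta$. Let $K\to\infty$, and take any decoders with $p=o(K^2)$. With probability tending to one, every policy whose actions come from the decoder leaves an undelivered fraction*
$$\|\nu_C\|_1\ge e^{-(C-1)/R}-o(1).$$
*For the policy that always drives to a uniformly random cluster, $\|\nu_C\|_1\to e^{-(C-1)/R}$ in probability.*

At the default values $R=5$ and $C=15$ of Cui et al. (2025), the limit is about $6.1\%$. An unrestricted policy delivers every object.

## 5 Discussion and Conclusion

Low-rank actions trade rank against time. For near-optimal routing, a horizon of $C$ epochs saves a factor $\sqrt C$ in rank in general metrics and a factor $C$ in the plane. For a fixed horizon, the worst-case rank remains linear in $K$. Theorem 4.1 shows that a quadratic number of parameters is also needed on typical training instances, for every decoder of the stated form.

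The bounds leave one natural way to shrink the learned action. A decoder may read the remaining demand directly, for instance by multiplying a low-rank matrix entrywise by $\nu_t$. The executed action can then have full rank, and neither lower bound applies. The power of such decoders remains open.

# A Instance Details

Let $G=([k],E)$ be a graph with at least one edge, where $k=\lfloor(K-1)/2\rfloor$. Each *site* $i\in[k]$ has an arrival state $i^-$ and a departure state $i^+$, at distance $\delta$ from each other. States at different sites have distance $1$ if the sites are adjacent in $G$, and distance $2$ otherwise. The depot has distance $1$ from every other state. This defines a metric with $D\le2$.

The demand is uniform on the $2|E|$ pairs $(i^+,j^-)$ with $ij\in E$. Spread a fraction $R/\lfloor C/2\rfloor$ of the fleet uniformly over these pairs, and let each vehicle shuttle along its edge for $\lfloor C/2\rfloor$ deliveries. This serves all demand, so for $C\ge6/\delta$,
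$$J^*\le(1+\delta+6/C)R\le(1+2\delta)R .$$

Theorem 2.2(a) uses the complete graph. Part (b) uses the following graph, where $e(S)$ counts the edges inside $S$.

**Lemma A.1.** *Let $k\ge17$, $1/k\le p\le1$ and $\xi=4+\ln(pk)$. There is a graph on $[k]$ with $|E|\ge pk^2/8$ and*
$$e(S)\le\xi|S|+4p|S|(|S|-1)\qquad\text{for all }S\subseteq[k]. \tag{2}$$

*Proof.* Include each edge independently with probability $p$. For $|S|=s\ge1$, let $m$ be the right side of (2). The Chernoff bound gives
$$\mathbb P(e(S)\ge m)\le\Big(\frac{e\,ps(s-1)}{2m}\Big)^m\le\Big(\frac{\min(1,ps)}{e}\Big)^{\xi s},$$
using $e^2<8$ and $\xi\ge4$. Multiplying by $\binom ks\le(e\,pk/(ps))^s$ gives at most $e^{-3s}$. Thus (2) fails with probability below $0.06$. By Chebyshev's inequality, $|E|$ is below half its mean with probability at most $8/(k-1)\le1/2$. Half the mean is at least $pk^2/8$. ∎

# B Proofs

## B.1 The Far-Field Bound

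We start with a standard trace estimate.

**Lemma B.1.** *If $A\ge0$ has row sums at most one, then $\sum_y\max_xA(x,y)\le\operatorname{rank}A$.*

*Proof.* Let $x(y)$ maximize column $y$, and put $A'(y,y')=A(x(y),y')$. This square matrix is nonnegative with row sums at most one, so its eigenvalues have modulus at most one. At most $\operatorname{rank}A$ of them are nonzero. Its trace is the stated sum. ∎

*Proof of Theorem 2.3.* Choose distinct points in the stated intervals, and let $\nu$ be uniform on $k$ disjoint source–destination pairs. Let $A$ be the source-to-destination block of $\sum_tF_t$, indexed so that the demand lies on its diagonal. Then $\operatorname{rank}A\le rC$.

Let $m_i$ be the row sums of $A$, omitting zero rows, and let $m=\sum_im_i$. Then $m\le\min(J,C)$. Lemma B.1 gives $\sum_iA_{ii}/m_i\le rC$. By Cauchy–Schwarz,
$$Q=\sum_i\min(A_{ii},R/k)\le\sqrt{R/k}\sum_i\sqrt{A_{ii}/m_i}\,\sqrt{m_i}\le\sqrt{RrCm/k}.\qquad∎$$

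## B.2 Forced Empty Travel

*Proof of Theorem 2.2.* We use the instances of Appendix A. We may take $r$ to be the real number that bounds it in the statement. Since $r\ge1$, a small $c$ makes $K$ large, so $k\ge\max(17,K/4)$. Without waiting, put $\Lambda_t=T_t$.

**A random vehicle.** In epoch $t$, a vehicle at $x$ *jumps* to $y$ with probability $\Lambda_t(x,y)$, and otherwise *waits*. A jump may have $y=x$. Mark a jump as a *delivery* with probability
$$\frac{R(\nu_t-\nu_{t+1})(x,y)}{\mu_t(x)\Lambda_t(x,y)},$$
using independent coins. This ratio is at most one, since there is no demand on the diagonal. The expected route length, including the return to the depot, is $J$. The expected number of deliveries is $Q$.

Define
$$g_t(y)=\max_x\Lambda_t(x,y),\qquad h_t(x)=\max_{y:\ \mu_{t+1}(y)>0}\frac{\mu_t(x)\Lambda_t(x,y)}{\mu_{t+1}(y)} .$$
Both functions sum to at most $r$, by Lemma B.1 applied to $\Lambda_t$ and to its time reversal. Let $u_t(i)$ be the sum of $g_t+h_t$ over the two states of site $i$, so that $\sum_iu_t(i)\le2r$. The Markov property, used forwards and backwards, gives
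$$\begin{aligned}\mathbb P(\text{step }t\text{ is a jump ending in site }i\mid\text{earlier steps})&\le u_t(i),\\ \mathbb P(\text{step }t\text{ is a jump starting in site }i\mid\text{later steps})&\le u_t(i).\end{aligned} \tag{3}$$

**Hubs.** Put $\tau=1$ without waiting, and $\tau=\lceil C/(\delta R)\rceil$ with waiting. Divide the epochs into $n=\lceil C/\tau\rceil$ consecutive blocks of length $\tau$, the last possibly shorter. In both cases,
$$\frac CB\le\tau\le\frac{2C}{\delta B},\qquad n\tau^2\le\frac{8C^2}{\delta^2B}. \tag{4}$$

Let $U_b(i)$ be the sum of $u_t(i)$ over block $b$, taken to be zero for nonexistent blocks. For a parameter $\theta\le\delta$ chosen below, the *hubs* of block $b$ are
$$H_b=\{i:U_{b-1}(i)+U_b(i)+U_{b+1}(i)>\theta\},\qquad |H_b|\le s:=6\tau r/\theta .$$

Each delivery has two *ends*, its source and its destination. An end of a delivery in block $b$ is *exposed* if its site is not in $H_b$. Every edge of $G$ carries total demand $R/|E|$. Hence the expected number $Z$ of deliveries with no exposed end satisfies
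$$Z\le\frac R{|E|}\sum_be(H_b). \tag{5}$$

**Good ends.** An exposed destination end at site $i$ is *bad* if one of the next $\tau$ steps is a jump ending in $i$, or if the delivery is followed by $\tau$ waits. Symmetrically, an exposed source end at $i$ is bad if one of the previous $\tau$ steps is a jump starting in $i$, or if the delivery is preceded by $\tau$ waits. All other exposed ends are *good*.

By (3), the expected number of ends that are bad because of a jump is at most $2\theta R$. Waiting, if allowed, makes at most $2C/\tau\le2\delta R$ ends bad on any route. Therefore
$$\mathbb E[\text{number of good ends}]\ge Q-Z-4\delta R. \tag{6}$$

Removing the deliveries from a route leaves *gaps*, and each end borders one gap. The first and last gaps have one end each and length at least $1$, because they meet the depot. An inner gap leads from an arrival state to a departure state, so it contains a jump. If one of its ends is good, the jump nearest that end occurs within $\tau$ epochs of the delivery and does not stay inside the site. That jump has length at least $1$.

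**Part (a).** Take $G$ complete and $\theta=\delta$. By (4) and (5),
$$Z\le\frac{Rns^2}{k(k-1)}=O(c^2\delta^{-4})R,$$
which is at most $\delta R$ for small $c$. Every gap has length at least half its number of good ends, and every delivery has length $1$. By (6),
$$J\ge Q+\tfrac12(Q-5\delta R)\ge\tfrac32Q-3\delta R .$$

**Part (b).** Put $p=\delta/(\tau r)\le1$. By (4),
$$\frac{\delta^2\sqrt B\ln(2B)}{8c}\le pk\le\frac{\sqrt B\ln(2B)}c .$$
For small $c$, Lemma A.1 therefore applies, with $\xi\le(8+2\ln(1/c))\ln(2B)$. Take that graph and $\theta=\delta/\xi$. Then $s=6\xi/p$, and (2) gives $e(H_b)\le150\xi^2/p$. By (4) and (5),
$$Z\le\frac{1200Rn\xi^2}{(pk)^2}=O(\delta^{-4})\Big(\frac{c\,\xi}{\ln(2B)}\Big)^2R .$$
This is at most $\delta R$ once $c$ is small in terms of $\delta$.

Consider a gap with two good ends. If it has at least two jumps, its length is at least $2$. If it has exactly one jump, its length is $2$ unless that jump follows an edge of $G$. Call the gap *cheap* in this last case. A cheap gap has length $1$, so
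$$J\ge2Q-5\delta R-\mathbb E[\text{number of cheap gaps}]. \tag{7}$$

Let $N_b(i,j)$ be the expected number of cheap gaps whose jump goes from site $i$ to site $j$ in block $b$. The two adjacent deliveries lie in blocks $b-1,b,b+1$, and their ends are exposed. Hence $N_b(i,j)=0$ unless $i$ and $j$ both belong to $V_b=\{v:U_b(v)\le\theta\}$.

Let $A_b(i)$ be the expected number of deliveries in these three blocks that end at $i$, and $A'_b(j)$ the expected number that start at $j$. The two inequalities in (3) give
$$N_b(i,j)\le A_b(i)U_b(j),\qquad N_b(i,j)\le U_b(i)A'_b(j). \tag{8}$$

We claim that $V_b$ can be ordered so that the later neighbours of each site have total $U_b$-weight at most $18\delta$. Take any nonempty $V\subseteq V_b$, and let $U\le2\tau r$ be its weight. Put each $i\in V$ into a random set independently with probability $U_b(i)/\theta$. Taking expectations in (2) yields
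$$\sum_{i\in V}U_b(i)\sum_{j\in V:\ ij\in E}U_b(j)\le2(\xi\theta+4pU)U\le18\delta U .$$
Thus some site of $V$ has neighbours in $V$ of total weight at most $18\delta$. This also holds trivially when $U=0$. Removing such sites one at a time gives the ordering.

Apply the first bound in (8) when $i$ precedes $j$, and the second otherwise. Each delivery is counted for at most three blocks, so
$$\sum_{b,i,j}N_b(i,j)\le18\delta\sum_{b,i}\big(A_b(i)+A'_b(i)\big)\le108\delta R .$$
Together with (7), this proves (b). ∎

## B.3 Scheduling and Recombination

*Proof of Lemma 3.1.* Split each wave of mass $m_w>0$ into $\lceil m_w\rceil$ equal copies, each of mass at most one. Run the copies consecutively, keeping all other vehicles at $o$. This takes at most $\ell(n+m)$ epochs. Set the rows of unoccupied states to $\delta_o$. Each action is then a row rescaling of a wave matrix plus a nonnegative matrix supported on column $o$. In any remaining epochs, send every state to $o$. ∎

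*Proof of Lemma 3.2.* Let $a,b$ be the marginals of $\nu$. Call a pair $(x,y)$ *light* if $\nu(x,y)\le\delta^4r\,a(x)b(y)$, and *heavy* otherwise. Let $\nu^\circ$ be the restriction of $\nu$ to light pairs, with marginals $a^\circ,b^\circ$. Define
$$\alpha=a^\circ+\delta a,\qquad\beta=b^\circ+\delta b,\qquad\kappa(x,y)=\frac{\nu^\circ(x,y)}{\alpha(x)\beta(y)}\le\delta^2r .$$
Here and below, terms with zero numerator are zero.

**Construction.** Given samples $(x_i,y_i)$ for $i\in[r]$, define an $r\times r$ matrix $Z$. Put $Z_{ii}=1/r$ if sample $i$ is heavy. Put $Z_{ij}=\kappa(x_i,y_j)/r^2$ if $i\ne j$ and both samples are light. All other entries are zero.

A heavy row sums to $1/r$. Given a light sample $i$, its row sum is a sum of independent terms in $[0,\delta^2/r]$, with mean at most
$$\frac1r\sum_y\kappa(x_i,y)b^\circ(y)\le\frac1r .$$
Its variance is at most $\delta^2/r^2$, so its expected excess over $1/r$ is at most $\delta/r$. The same holds for columns.

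Scale down the rows whose sums exceed $1/r$, and then the columns. This removes expected mass at most $2\delta$. The remaining row and column deficits have equal totals, so adding their normalized outer product makes all row and column sums exactly $1/r$.

Let $P$ be the image of the resulting matrix under $(i,j)\mapsto(x_i,y_j)$, and let $P^0$ be the image of $Z$. Then $P$ has the required marginals, and
$$\mathbb E\|(P^0-P)^+\|_1\le2\delta. \tag{9}$$

**Bias.** On heavy pairs, $\mathbb EP^0=\nu$. On light pairs,
$$\mathbb EP^0(x,y)=\Big(1-\frac1r\Big)\nu^\circ(x,y)\frac{a^\circ(x)}{\alpha(x)}\frac{b^\circ(y)}{\beta(y)} .$$
We have $\sum_xa^\circ(x)(1-a^\circ(x)/\alpha(x))\le\delta$, and likewise for $b^\circ$. Hence
$$\|\nu-\mathbb EP^0\|_1\le1/r+2\delta\le3\delta. \tag{10}$$

**Fluctuations.** A heavy entry of $P^0$ has standard deviation at most
$$\sqrt{\frac{\nu(x,y)}r}\le\frac{\nu(x,y)}{\delta^2r\sqrt{a(x)b(y)}} .$$
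Both $\sum_{x,y}\nu(x,y)/a(x)$ and $\sum_{x,y}\nu(x,y)/b(y)$ are at most $K$. By Cauchy–Schwarz, these standard deviations sum to at most $K/(\delta^2r)$.

For a light pair with $\nu^\circ(x,y)>0$, write $p=a^\circ(x)$ and $q=b^\circ(y)$. Let $I_i$ indicate that sample $i$ is light with source $x$, and $I'_j$ that sample $j$ is light with destination $y$. Then $P^0(x,y)=\kappa(x,y)N/r^2$, where $N=\sum_{i\ne j}I_iI'_j$. Expand $N^2$ according to coinciding indices, and use $\mathbb E[I_iI'_i]\le\min(p,q)$. This gives
$$\mathbb EN^2\le r^4p^2q^2+2r^3pq(p+q)+2r^2pq\le r^2pq(rp+2)(rq+2).$$
Since $\kappa(x,y)\le\nu^\circ(x,y)/(pq)$, the entry has standard deviation at most
$$\nu^\circ(x,y)\sqrt{\Big(1+\frac2{ra^\circ(x)}\Big)\Big(1+\frac2{rb^\circ(y)}\Big)} .$$
By Cauchy–Schwarz, these sum to at most $1+2K/r$.

The average of $W$ independent copies of $P^0$ is therefore within expected $\ell_1$-distance $(1+3K/(\delta^2r))/\sqrt W$ of its mean. Adding (9) and (10) completes the proof. ∎

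## B.4 Upper Bounds

*Proof of Theorem 3.3.* Assume $D>0$, since otherwise there is only one state. We first record three facts.

**Benchmark.** The total flow $\Phi$ of a complete policy, including the return trips, is a circulation with $\Phi\ge R\nu$. For every $1$-Lipschitz function $f$,
$$\langle\Phi-R\nu,d\rangle\ge\sum_{x,y}(\Phi-R\nu)(x,y)(f(y)-f(x))=R\sum_{x,y}\nu(x,y)(f(x)-f(y)).$$
By Kantorovich–Rubinstein duality, the supremum of the right side is $R\omega$. Hence
$$J^*\ge J_0:=R(\langle\nu,d\rangle+\omega).$$
The quantity $J_0$ does not depend on the horizon.

**Time budget.** Take $L\ge10$ and $W$ from (1). Any $2W$ waves of length $2L+1$ and total mass at most $1.05R/L$ satisfy the condition of Lemma 3.1, because $C/4+2.205R\le C$.

**Round trips.** Let $\sigma\ge0$ be any demand matrix, and divide the sources into $\lceil K/r\rceil$ groups of size at most $r$. For a group $S$, let $\sigma_S$ keep only its rows. Form a wave that leaves the depot, alternates $L$ copies of $\sigma_S/L$ with $L-1$ copies of its transpose, and returns. These waves cover $\sigma$, have length $2L+1$, and have nonnegative rank at most $r$. Their total mass is $\|\sigma\|_1/L$, and their cost is at most
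$$2\langle\sigma,d\rangle+2D\|\sigma\|_1/L. \tag{11}$$

**Part (a).** Run Algorithm 1, with $C_0$ large enough that $W\ge\delta^{-2}$. Every matrix in its $W$ sampled waves has at most $r$ nonzero rows. In each delivery step, the samples are independent with law $\nu$.

Let $\bar P_l$ be the average coupling in delivery step $l$, and put $Y=\frac1L\sum_l\|(\nu-\bar P_l)^+\|_1$. Lemma 3.2 gives $\mathbb EY\le9\delta$. The average length $X$ of the sampled empty moves is an average over $rW$ independent routes and has mean $\omega$. Hence $\mathbb E|X-\omega|\le D/\sqrt{rW}\le\delta D$. Fix an outcome with
$$Y+|X-\omega|/D\le10\delta .$$

The uncovered demand has mass at most $RY\le0.05R$. It is served by $\lceil K/r\rceil\le W$ round-trip waves, so the time budget is met. By (11), these waves cost at most $3DRY$.

Since $\bar P_l$ and $\nu$ both have mass one, the recombined delivery steps cost at most $R(\langle\nu,d\rangle+DY)$. The empty moves cost at most $RX$, and the depot trips at most $2DR/L$. Altogether,
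$$J\le J_0+(40\delta+2/L)RD\le J_0+\varepsilon RD .$$

**Part (b).** Apply the construction of (a) with horizon $C'=\max(\lceil3R\rceil,\lceil C_0\rceil)\le C$. It has cost at most $J_0+\varepsilon RD$ and nonnegative rank $r'=O(1+K/\sqrt{C'})$.

Put $\tau=\lfloor C/C'\rfloor$, and split each flow into $\tau$ summands of nonnegative rank at most $\lceil r'/\tau\rceil$. Execute the summands in successive epochs while all other vehicles wait. This is feasible because each state always holds at least its outstanding outflow. Since $C'=O(R)$, the rank is $O(1+K\sqrt R/C)$.

**Part (c).** Use round trips with $\sigma=R\nu$ and $r=\lceil K/W\rceil$, and apply (11).

**Part (d).** Partition $\mathcal X$ into $n=O(\varepsilon^{-2})$ cells of diameter at most $\varepsilon D/4$. For each pair of cells $(A,A')$ with positive demand, partition $[0,1)$ into intervals indexed by $x\in A$, with lengths $\nu(\{x\}\times A')/\nu(A\times A')$.

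For $z\in[0,1)$, define a matrix $P_z$ block by block. In block $A\times A'$, keep only the row of $\nu$ whose interval contains $z$, rescaled to mass $\nu(A\times A')$. Then $\int_0^1P_z\,dz=\nu$, and each $P_z$ has the same block masses as $\nu$.

The partitions have fewer than $nK$ interior endpoints, counted with multiplicity. Cut $[0,1)$ into at most $W$ intervals, each with at most $nK/W$ of these endpoints in its interior. Let $P^w$ be the integral of $P_z$ over the $w$-th interval, and let $m_w$ be that interval's length. Then $P^w$ has at most $n^2+nK/W$ nonzero rows.

To return from the destinations of $P^w$ to its sources, send mass $m_w\gamma(A'\times A)$ from cell $A'$ to cell $A$, using the product of the corresponding conditional marginals of $P^w$. Within a cell, all rows of this flow are proportional, so its nonnegative rank is at most $n$. It costs at most $m_w(\omega+\varepsilon D/2)$.

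Alternate $L$ copies of $P^w$ with $L-1$ copies of this flow, add the depot trips, and scale by $R/L$. These waves cover $R\nu$, meet the time budget, and cost at most $J_0+\varepsilon RD$.

**Part (e).** If $C<6R$, use (c). Otherwise, divide the sources into $\lceil K/g\rceil$ groups of size at most $g=\lfloor C/(6R)\rfloor$. The demand of a group $S$ is dominated by the rank-one matrix whose rows in $S$ all equal $R\sum_{x\in S}\nu(x,\cdot)$. These matrices have total mass at most $gR\le C/6$.

Serve $r=\lceil12K/(gC)\rceil$ groups at a time, by waves of length three. For $C\ge12$ there are at most $C/6$ waves, so Lemma 3.1 applies. Finally, $r\le1+144KR/C^2$. ∎

## B.5 Rank Thresholds

*Proof of Theorem 2.1.* Theorem 3.3 gives all the upper bounds.

On the instances of Theorem 2.2, a $(\rho,\varepsilon)$-optimal policy has $Q=R$ and $J\le(\rho(1+2\delta)+2\varepsilon)R$. For small $\delta$ and $\varepsilon$, this excludes the ranks in part (a) when $\rho<3/2$, and those in part (b) when $\rho<2$. This proves the first two rows.

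On the instance of Theorem 2.3, which lies in the plane, such a policy has $J\le(9\rho+3\varepsilon)R$. Hence $r=\Omega(K/C)$, which proves the next two rows. Completeness alone gives $C\ge kR/(rC)$, which proves the last row. Waiting does not change the source-to-destination block, so these three lower bounds hold in both columns. ∎

## B.6 Subquadratic Decoders

We use Warren's theorem (1968): if $m\ge v$, then $m$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(4e\Delta m/v)^v$ sign patterns in $\{-1,1\}^m$.

*Proof of Theorem 4.1.* Write $\nu(x,y)=E_{xy}/\sum_{x',y'}E_{x'y'}$ with independent standard exponentials $E_{xy}$. Their average $\bar E$ tends to $1$ in probability. On $[K]^2$, put $z_t=K^2F_t/R$ and $z=\sum_tz_t$. The first epoch starts at the depot, so the average entry of $z$ is at most $(C-1)/R$. Moreover,
$$\Big|\,\|\nu_C\|_1-K^{-2}\sum_{x,y}(E_{xy}-z(x,y))^+\Big|\le|\bar E-1|. \tag{12}$$
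For uniform driving, every entry of $z$ equals $(C-1)/R$. The second claim follows from the law of large numbers and the identity $\mathbb E(E_{xy}-a)^+=e^{-a}$ for $a\ge0$.

For the first claim, fix an integer $M\ge1$. Truncate each entry of $z_t$ at $M$ and round it down to a multiple of $1/M$. Let $z'$ be the sum of the resulting arrays. Then
$$\min(z,M)-C/M\le z'\le z .$$
The array $z'$ is determined by the $CM^2$ sets $\{z_t\ge j/M\}$, with $t<C$ and $j\in[M^2]$.

Since $\varphi$ is nondecreasing, each such set has the form $\{(x,y):q_{xy}(\theta)-w_x>0\}$. The row thresholds $w_x$ can be chosen so that none of these differences vanishes. Apply Warren's theorem with $m=K^2$ and $v=p+K=o(K^2)$. It shows that all possible arrays $z'$ belong to a family of size $e^{o(K^2)}$ that does not depend on $\nu$.

Fix one such array. The variables $(\min(E_{xy},M)-z'(x,y))^+$ are independent, lie in $[0,M]$, and have means at least $e^{-z'(x,y)}-e^{-M}$. By Jensen's and Hoeffding's inequalities, their average is at least
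$$e^{-(C-1)/R}-e^{-M}-1/M,$$
except with probability $e^{-2K^2/M^4}$. Take a union bound over the family and use (12). With probability tending to one, every policy from the decoder satisfies
$$\|\nu_C\|_1\ge e^{-(C-1)/R}-e^{-M}-\frac{C+1}M-|\bar E-1| .$$
Since $M$ was arbitrary, the theorem follows. ∎
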